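\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\tot}[1]{[\![\,#1\,]\!]}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Optimal Control of Underdamped Systems:\\
Gaussian Extremals and the Formal Cell Problem by Orthogonal Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sanders, Baldovin and Muratore-Ginanneschi studied how a mechanical potential can steer an underdamped particle between Maxwell--Boltzmann states at least Kullback--Leibler divergence or least mean entropy production. They reduced the extremal equations to a Lyapunov equation in the Gaussian case, and to a cell problem in a formal expansion around the overdamped limit. We give short proofs of both reductions. As in their work, the entropy production is considered at positive momentum coupling.

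For Gaussian densities, with quadratic value function and reference potential, the Lyapunov equation expresses the projection of an affine vector field onto gradients, in any dimension. For regular end states in one dimension, we show that the cost of the second-order expansion is quadratic in the local mean momentum. One orthogonal projection eliminates the fast time, and the cell problem is the Euler--Lagrange equation of what remains. The proof needs no infinite Hermite hierarchy and no Green function, and it never computes the value function. Like the original result, it concerns truncated series and does not estimate the remainder.
\end{abstract}

\section{Introduction}

The question of how a diffusing particle passes most economically from one assigned distribution to another goes back to Schr\"odinger \cite{Sch}, who measured the cost by a relative entropy. Stochastic thermodynamics supplies a second cost, the mean entropy production. For overdamped motion both problems are well understood, because both are least action principles for a fluid \cite{AGMMM,CGP}. Levitated nanoparticles and micromechanical memories, however, have inertia, while the force applied to them depends on position only. The optimality condition is then non-local in the momentum \cite{MGS}.

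Sanders, Baldovin and Muratore-Ginanneschi \cite{SBM} analysed this situation for two costs:
\begin{itemize}
\item \textbf{KL}, the Kullback--Leibler divergence from a reference process;
\item \textbf{EP}, the mean entropy production, made coercive by a momentum coupling $g>0$.
\end{itemize}
They reduced the extremal equations exactly in the Gaussian case, and by a formal multiscale expansion for general end states. The second reduction is by far the longer. Both the density and the value function are expanded in Hermite polynomials. The two coupled hierarchies are solved order by order with a Green function, and the closure equation is extracted from iterated integrals of that function, separately for each cost. The outcome is applied in \cite{SBM2}. The most recent treatment we know of \cite{SLBM}, which has a terminal penalty, follows the same route.

We prove the following results of \cite{SBM} by shorter arguments.
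\begin{enumerate}
\item[I] In any dimension, and for a quadratic reference potential, extremals with Gaussian density and quadratic value function obey a closed system of ordinary differential equations. The stiffness of the potential is the unique solution of a Lyapunov equation (Theorem~\ref{th:G}).
\item[II] In one dimension, regular extremals of the formal second-order multiscale problem are determined by a cell problem in configuration space. The force, density, cumulants and cost are explicit in terms of its solution (Theorem~\ref{th:ms}).
\item[III] In the setting of II, inertia makes every transition between distinct end states strictly more costly than its overdamped counterpart (Section~\ref{sec:cost}).
\end{enumerate}
The numerical studies in \cite{SBM}, and its comparison of expansion with compression, are applications that we do not revisit.

The main simplification is in II, and consists in expanding the cost first and varying afterwards. Applying two-timing directly to a variational principle is Whitham's idea \cite{Wh}. Using a velocity instead of the force as the unknown is familiar from \cite{GSS,AGMMM} and from inverse engineering \cite{GO}. The action we reach is a variant of the Benamou--Brenier action \cite{BB} with a Fisher information term, whose equivalence to Schr\"odinger's problem is known \cite{CGP,Leg}. What we add is the reduction of the underdamped problem to this action, and the elimination of the fast time by a projection. The algebra behind I is standard in the Wasserstein geometry of Gaussian measures \cite{Tak,DA} and in the study of non-reversible Gaussian diffusions \cite{HHS}; we only observe that it applies here.

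Sections~\ref{sec:model} and~\ref{sec:oc} recall the model and the extremal equations. Section~\ref{sec:G} proves I. Section~\ref{sec:1d} formulates the multiscale problem, and Section~\ref{sec:ms} first states and then proves II and III. The Appendix translates our formulas into the notation of \cite{SBM}. No result of \cite{SBM} is used in the proofs.

\section{Underdamped control model}\label{sec:model}

We use the non-dimensional variables of \cite[Sect.~5.1]{SBM}. The state $x=(q,p)\in\mathbb R^{2d}$ obeys
\begin{equation}\label{sde}
\begin{split}
\dd q&=(\eps p-\eps^2g\,\nabla U_t(q))\,\dd t+\eps\sqrt{2g}\,\dd\mathcal W^{(1)},\\
\dd p&=-(p+\eps\nabla U_t(q))\,\dd t+\sqrt2\,\dd\mathcal W^{(2)},
\end{split}
\end{equation}
with independent Wiener processes. Here $g\ge0$ is the momentum coupling, and $\eps>0$ is small near the overdamped limit. The generator is
\begin{equation}\label{gen}
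L=\Delta_p-p\cdot\nabla_p+\eps\,(p\cdot\nabla_q-\nabla U\cdot\nabla_p)+\eps^2g\,(\Delta_q-\nabla U\cdot\nabla_q).
\end{equation}
Let $\gamma(p)$ be the standard Gaussian density. The potential $U$ must steer the density $f$ from $\rho_\iota(q)\gamma(p)$ at $t=0$ to $\rho_{\mathfrak f}(q)\gamma(p)$ at $t=T$.

\subsection{Thermodynamic cost functionals}

Both costs have the form $\int_0^T\dd t\int fC\,\dd x$, where
\begin{equation}\label{run}
C=\begin{cases}
\frac14\eps^2(1+g)\,|\nabla U-\nabla U_\star|^2&\textbf{[KL]}\\[3pt]
|p|^2-d+\eps^2g\,\big(|\nabla U|^2-\Delta U\big)&\textbf{[EP]}
\end{cases}
\end{equation}
and $U_\star(q)$ is the reference potential. In case EP we set $U_\star=0$, and the cost also contains the fixed entropy difference $\int\rho_\iota\ln\rho_\iota-\int\rho_{\mathfrak f}\ln\rho_{\mathfrak f}$. Throughout, $g\ge0$ in case KL and $g>0$ in case EP.

\subsection{Regularity}

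The fields in \cite{SBM} are assumed regular enough for integration by parts. To be definite, we call a function \emph{tame} if it is smooth, and it and each of its derivatives are polynomially bounded in $(q,p)$. A positive probability density $\rho(q)$ is \emph{regular} if $\ln\rho$ is tame and $\rho$ decays faster than any power. These bounds are uniform in the times and in the parameter of a variation, all of which range over compact intervals. Potentials are tame and end states are regular, so no boundary term arises at infinity.

\section{Optimal control formulation}\label{sec:oc}

Let $\rho$ be the position marginal of $f$, and put
\[
(\kappa,Y)=\big(\tfrac12(1+g),\,\nabla U_\star\big)\quad\textbf{[KL]},
\qquad
(\kappa,Y)=\big(2g,\,-\tfrac12\nabla\ln\rho\big)\quad\textbf{[EP]}.
\]
The dynamics is imposed by a Lagrange multiplier $V$, the value function, which replaces $fC$ by $f\,(C+(\partial_t+L)V)$ up to end-point terms. By \eqref{gen} and \eqref{run}, a variation of the potential gives
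\begin{equation}\label{X}
\int f\,(\delta C+\delta L\,V)\,\dd x=\eps\int X\cdot\nabla\delta U\,\dd q,
\qquad
X=\eps\kappa\rho\,(\nabla U-Y)-\int f\,(\nabla_p+\eps g\nabla_q)V\,\dd p .
\end{equation}
Accordingly, an \emph{extremal} is a solution of
\begin{equation}\label{ext}
(\partial_t-L^\dagger)f=0,\qquad(\partial_t+L)V+C=0,\qquad\nabla\cdot X=0 .
\end{equation}
These are the Fokker--Planck equation, the dynamic programming equation and the stationary condition of \cite[Sect.~3.1]{SBM}.

\section{Gaussian case}\label{sec:G}

Let $U_\star$ have degree at most two. Let $f_t$ be Gaussian with mean $z$ and covariance $\Sigma>0$, and let $V_t=\frac12x\cdot\Pi x+\pi\cdot x+\pi_0$ with $\Pi$ symmetric. All coefficients are $C^1$ in time. Write $\mu$ and $Q$ for the mean and covariance of $q$, and $\Sigma_q$ for the first $d$ columns of $\Sigma$.

Since $\E(x\mid q)=z+\Sigma_qQ^{-1}(q-\mu)$ and $Y$ is affine, we have
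\begin{equation}\label{XG}
X=\eps\kappa\rho\,\big(\nabla U-u-M(q-\mu)\big),
\end{equation}
where, with the $d\times2d$ matrix $G=(\eps g\mathbf 1,\ \mathbf 1)$,
\[
u=Y(\mu)+\frac{G(\Pi z+\pi)}{\eps\kappa},\qquad
M=\nabla Y+\frac{G\,\Pi\,\Sigma_qQ^{-1}}{\eps\kappa}.
\]
Here $\nabla Y$ is the Hessian of $U_\star$ in case KL, and $\frac12Q^{-1}$ in case EP. When $U$ is quadratic, we write the drift of \eqref{sde} as $Nx+n$, and $C=\frac12x\cdot Rx+y\cdot x+y_0$ with $R$ symmetric. Finally, $D=\operatorname{diag}(\eps^2g\mathbf 1,\mathbf 1)$.

\begin{theorem}\label{th:G}
Let $d\ge1$, with $g>0$ in case EP, and let $U_\star,f,V$ be as above. The Lyapunov equation
\begin{equation}\label{lyap}
KQ+QK=MQ+QM^\top
\end{equation}
has exactly one solution $K$. It is symmetric, and it is positive definite if the right-hand side is. For potentials $U_t$ that are tame at each time, $(f,U,V)$ is an extremal if and only if $\nabla U=u+K(q-\mu)$ and the coefficients solve the resulting closed system
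\begin{equation}\label{odes}
\begin{gathered}
\dot z=Nz+n,\qquad\dot\Sigma=N\Sigma+\Sigma N^\top+2D,\\
-\dot\Pi=N^\top\Pi+\Pi N+R,\qquad-\dot\pi=N^\top\pi+\Pi n+y,\qquad-\dot\pi_0=n\cdot\pi+\Tr(D\Pi)+y_0 .
\end{gathered}
\end{equation}
\end{theorem}

\begin{proof}
In an orthonormal eigenbasis of $Q$, with eigenvalues $\lambda_i>0$, equation \eqref{lyap} reads
$(\lambda_i+\lambda_j)K_{ij}=\lambda_jM_{ij}+\lambda_iM_{ji}$. This gives existence, uniqueness and symmetry. If $Ke=\lambda e$, then $2\lambda\,e\cdot Qe=e\cdot(MQ+QM^\top)e$, which gives positivity.

Equation \eqref{lyap} says that $\Omega=(M-K)Q$ is antisymmetric. Hence $\rho\,(M-K)(q-\mu)=-\Omega\nabla\rho$ is divergence free. By \eqref{XG}, the stationary condition is therefore $\nabla\cdot(\rho\nabla\phi)=0$, where $\nabla\phi=\nabla U-u-K(q-\mu)$. Multiplying by $\phi$ and integrating shows that it holds exactly when $\nabla\phi=0$.

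The drift is now affine. The Fokker--Planck equation for a Gaussian is then the first line of \eqref{odes}, and matching coefficients in the dynamic programming equation gives the second line.
\end{proof}

The end states prescribe $z$ and $\Sigma$ at $t=0,T$. As in the argument of \cite{SBM}, existence and uniqueness refer to \eqref{lyap}, not to this boundary value problem. The latter can be unsolvable: at $g=0$, equation \eqref{odes} gives $\frac{\dd}{\dd t}\ln\det\Sigma\ge2\Tr N=-2d$, which limits the attainable compression. In the excluded case of EP at $g=0$ we have $\kappa=0$, and $U$ drops out of the stationary condition.

\section{General case in one dimension}\label{sec:1d}

From now on $d=1$. The multiscale scheme of \cite{SBM} treats a fast time $t\in[0,T]$ and a slow time $s\in[0,S]$ as independent variables, and replaces $\partial_t$ by $\partial_t+\eps^2\partial_s$. Only in the final formulas does one set $s=\eps^2t$ and $S=\eps^2T$. We therefore fix $T,S>0$ and regard $\eps$ as a formal variable. The symbol $O(\eps^n)$ denotes a polynomial in $\eps$ divisible by $\eps^n$.

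A prime means $\partial_q$, a dot means $\partial_t$, and a bar means the average over $t\in[0,T]$. Given densities $\rho(s,q)$, we write
\[
l=\ln\rho,\qquad h=l+U_\star,\qquad\av{\phi}=\int\rho\,\phi\,\dd q,\qquad
\tot{\phi}=\int_0^S\dd s\int\overline{\phi}\,\dd q\,\dd p .
\]

A \emph{trial transition} consists of a path $\rho(s,q)$ of regular densities from $\rho_\iota$ to $\rho_{\mathfrak f}$, a tame potential $U(t,s,q)$, and $f=f_0+\eps f_1+\eps^2f_2$ with each $f_i/(\rho\gamma)$ tame, such that
\begin{equation}\label{trial}
(\partial_t+\eps^2\partial_s-L^\dagger)f=O(\eps^3),\qquad f=\rho\gamma\ \text{ at }t=0\text{ and }t=T .
\end{equation}
Physical time is $s/\eps^2$, so the leading-order \emph{cost} $J$ is the coefficient of $\eps^2$ in $\tot{fC}$, plus the entropy difference in case EP. A trial transition is \emph{stationary} if $\delta J=0$ along every smooth one-parameter family of trial transitions through it. In particular, every minimizer is stationary.

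A trial transition is a \emph{two-time extremal} if there is $V=V_0+\eps V_1+\eps^2V_2$, with tame coefficients, such that
\begin{equation}\label{ext2}
(\partial_t+\eps^2\partial_s+L)V+C=O(\eps^3),\qquad X'=O(\eps^2),\qquad
\Big[\int V\gamma\,\dd p\Big]_{t=0}^{t=T}=0 .
\end{equation}
Equations \eqref{trial} and \eqref{ext2} are the expansion of \eqref{ext}, with the boundary conditions and the rule for cancelling secular terms of \cite[Sect.~6.2.1]{SBM}. That work initially allows an intermediate time $\eps t$ and a term of order $\eps$ in $U$, and discards both as self-consistent choices. We make the same choices at the outset.

\section{Multiscale perturbation theory}\label{sec:ms}

\subsection{Results}

Let $\omega=1$ in case KL and $\omega=\sqrt{(1+g)/g}$ in case EP. For $j>0$ put
\[
E_j(t)=\frac{\cosh(j(t-T/2))}{\cosh(jT/2)},\qquad\nu_j=\dot E_j(T)=j\tanh\frac{jT}2 .
\]
All dependence on the fast time is carried by the profiles
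\begin{equation}\label{prof}
c=1-E_\omega,\qquad
\theta=\frac12\Big(1-\frac{\nu_\omega E_2-\nu_2E_\omega}{\nu_\omega-\nu_2}\Big),\qquad
a=\dot\theta+2\theta .
\end{equation}
Since $\dd\nu_j/\dd j>0$, the denominator vanishes only at $\omega=2$, and the singularity there is removable. At that value all formulas are read as limits. Using $\overline{E_j}=2\nu_j/(j^2T)$, define $A$ and $B$ by
\begin{equation}\label{AB}
\frac{A}{1+g}=\bar a=1-\frac{(\omega^2-4)\,\nu_\omega\nu_2}{2\omega^2T\,(\nu_\omega-\nu_2)},
\qquad
\frac{A-B}{1+g}=\bar c=1-\frac{2\nu_\omega}{\omega^2T}.
\end{equation}
We show in Section~\ref{sec:fast} that, for every $T>0$,
\begin{equation}\label{order}
0<A<A-B<1+g .
\end{equation}
Set $\alpha=\sqrt{(1+g)A}$ in case KL and $\alpha=0$ in case EP, and let $W=U_\star''-\frac12U_\star'^2$.

We shall see that every trial transition has a tame \emph{current velocity} $v(s,q)$, determined by $\partial_s\rho+(\rho v)'=0$. With $m=\av v$, define
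\begin{align}
w_*&=\frac{a}{A}\,(v-m)+\frac{c}{A-B}\,m,\label{wstar}\\
I[\rho]&=\int_0^S\dd s\,\Big(\frac{\av{(v-m)^2}}{A}+\frac{m^2}{A-B}+\frac{\alpha^2}{A}\av{h'^2}\Big).\label{I}
\end{align}

\subsubsection{Cell problem and optimal control potential}

\begin{theorem}\label{th:ms}
Consider the formal problem of Section~\ref{sec:1d}, with $g>0$ in case EP.
\begin{enumerate}
\item[(a)] Every two-time extremal is stationary.
\item[(b)] A trial transition is stationary if and only if
\begin{equation}\label{force}
U'=-l'-\dot w_*-w_*
\end{equation}
and there is a tame $\sigma(s,q)$ that solves, together with $\rho$, the cell problem
\begin{equation}\label{cell}
\begin{split}
\partial_s\rho&=(\rho\sigma'+\alpha\rho')',\\
\partial_s\sigma&=\tfrac12\sigma'^2-\alpha\sigma''+\alpha^2W-\alpha^2\frac BA\av{W'}\,q .
\end{split}
\end{equation}
Then $v=-(\sigma+\alpha l)'$. Every solution of \eqref{cell} with $\sigma$ tame and $\rho$ a regular path from $\rho_\iota$ to $\rho_{\mathfrak f}$ arises in this way.
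\item[(c)] The density of a stationary transition is
\begin{equation}\label{dens}
f=\rho\gamma\Big(1+\eps\,w_*\,p+\eps^2\Big(\frac{w_*^2}2-\frac{\theta\,v'}{A}\Big)(p^2-1)\Big)
-\eps^2\gamma\,\Big(\rho\,\big(\eta_a\,(v-m)+\eta_c\,m\big)\Big)',
\end{equation}
where $\eta_y(t)=\big(\frac{g}{1+g}\,y(t)+\int_0^ty\big)/\bar y-t$ for $y=a,c$. Its cost is
\begin{equation}\label{Jopt}
J=\tfrac14I[\rho]+\tfrac12\big[\av h\big]_{s=0}^{s=S}\quad\textbf{\upshape[KL]},
\qquad J=I[\rho]\quad\textbf{\upshape[EP]}.
\end{equation}
For an arbitrary trial transition, \eqref{Jopt} holds with $\ge$ in place of $=$.
\end{enumerate}
\end{theorem}

\subsubsection{Cumulants}

Let $\mu=\av q$ and $\varsigma=\av{(q-\mu)^2}$, so that $\partial_s\mu=m$ and $\partial_s\varsigma=2\av{(q-\mu)v}$. Taking moments of \eqref{dens} gives, up to $O(\eps^3)$,
\begin{gather*}
\E q=\mu+\eps^2\eta_c\,m,\qquad
\E p=\frac{\eps\,c\,m}{A-B},\qquad
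\operatorname{Cov}(q,p)=\frac{\eps\,a\,\partial_s\varsigma}{2A},\\
\operatorname{Var}q=\varsigma+\eps^2\eta_a\,\partial_s\varsigma,\qquad
\operatorname{Var}p=1+\eps^2\Big(\frac{a^2}{A^2}\av{(v-m)^2}-\frac{2\theta}{A}\av{v'}\Big).
\end{gather*}

\subsubsection{Cost of inertia}\label{sec:cost}

The overdamped counterpart of \eqref{sde} is $\dd q=-(1+g)U'\,\dd s+\sqrt{2(1+g)}\,\dd\mathcal W$. It follows the path $\rho$ when $v=-(1+g)(U'+l')$. Its running costs are $\frac{1+g}4\av{(\frac{v}{1+g}+h')^2}$ for KL and $\av{v^2}/(1+g)$ for EP \cite{AGMMM}. Since $\av{vh'}=\partial_s\av h$, its total costs are given by \eqref{Jopt}, with the first two denominators in \eqref{I} replaced by $1+g$.

If $\rho_\iota\ne\rho_{\mathfrak f}$, then $v\not\equiv0$. By \eqref{order} and Theorem~\ref{th:ms}(c), every trial transition then costs strictly more than the overdamped transition along the same path. By \eqref{AB}, both $A$ and $A-B$ tend to the overdamped value $1+g$ as $T\to\infty$.

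\subsection{Proof of Theorem~\ref{th:ms}}

\subsubsection{The mean momentum as the control}\label{sec:FP}

Given $\rho$, we trade the force for the field $w(t,s,q)$ defined by
\begin{equation}\label{w}
\dot w+w=-U'-l',\qquad w|_{t=0}=0 .
\end{equation}
The adjoint generator is
\[
L^\dagger=L_0^\dagger+\eps\,(U'\partial_p-p\,\partial_q)+\eps^2g\,\partial_q(U'+\partial_q),\qquad L_0^\dagger=\partial_p(p+\partial_p).
\]
The functions $\gamma$, $p\gamma$ and $(p^2-1)\gamma$ are eigenfunctions of $L_0^\dagger$, with eigenvalues $0$, $-1$ and $-2$.

Each order of \eqref{trial} prescribes $(\partial_t-L_0^\dagger)f_i$ and the value of $f_i$ at $t=0$. This determines $f_i$, because the difference $\gamma\phi$ of two solutions obeys $\partial_t\int\gamma\phi^2\dd p=-2\int\gamma(\partial_p\phi)^2\dd p\le0$. The sources at orders zero and one are $0$ and $\rho(\dot w+w)p\gamma$, so $f_0=\rho\gamma$ and $f_1=\rho wp\gamma$. The source at order two is then
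\[
-\Big(\partial_s\rho+\big(\rho\,((1+g)w+g\dot w)\big)'\Big)\gamma+\rho\,\big(w\dot w+w^2-w'\big)(p^2-1)\gamma .
\]
Hence $f_2=r\gamma+\rho k\,(p^2-1)\gamma$, where $r$ and $k$ vanish at $t=0$ and
\begin{equation}\label{rk}
\dot r=-\partial_s\rho-\big(\rho\,((1+g)w+g\dot w)\big)',\qquad
(\partial_t+2)\big(k-\tfrac12w^2\big)=-w' .
\end{equation}
The condition at $t=T$ asks that $w$, $r$ and $k$ vanish there too. By \eqref{rk}, trial transitions therefore correspond exactly to pairs of a regular path $\rho$ and a tame $w$ such that
\begin{equation}\label{cons}
w|_{t=0,T}=0,\qquad
\partial_s\rho+(\rho v)'=0\ \text{ with }v=(1+g)\,\bar w,\qquad
\overline{e^{2t}w}\ \text{ is independent of }q .
\end{equation}
Here we identify potentials that have the same force.

\subsubsection{The cost}

On functions of $t$ that vanish at $0$ and $T$, introduce the scalar product and norm
\[
(y,z)=\overline{yz}+\omega^{-2}\,\overline{\dot y\dot z},\qquad\|y\|^2=(y,y).
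\]
By \eqref{cons}, the fast averages of $\dot w$ and $w\dot w$ vanish, and $(1+g)\av{\bar wh'}=\partial_s\av h$.

In case KL, the integrand of $J$ with respect to $s$ is
\[
\frac{1+g}4\av{\overline{(\dot w+w+h')^2}}=\frac{1+g}4\av{\|w\|^2+h'^2}+\frac12\partial_s\av h .
\]
In case EP it is the fast average of $2\av k+g\av{U'^2-U''}$. Averaging \eqref{rk} gives $2\bar k=\overline{w^2}-\bar w'$. Moreover $-\av{\phi'}=\av{\phi\,l'}$ for every tame $\phi$. The integrand therefore equals
\[
\av{\overline{w^2}+\bar w\,l'}+g\av{\overline{(\dot w+w+l')(\dot w+w)}}=(1+g)\av{\|w\|^2}+\partial_s\av l ,
\]
and its last term cancels the entropy difference. In both cases, then, $J$ is given by \eqref{Jopt} with $I[\rho]$ replaced by
\begin{equation}\label{Iw}
I[\rho,w]=\int_0^S\dd s\,\Big((1+g)\av{\|w\|^2}+\frac{\alpha^2}{A}\av{h'^2}\Big).
\end{equation}
From here on the two cases are treated together.

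\subsubsection{Elimination of the fast time}\label{sec:fast}

By \eqref{prof}, the functions $c$, $\theta$, $\dot\theta$ and $a$ vanish at $0$ and $T$. Since $e^{2t}a=\partial_t(e^{2t}\theta)$, we have $\overline{e^{2t}a}=0$. The operator $1-\omega^{-2}\partial_t^2$ annihilates $E_\omega$, and $(\partial_t+2)E_2$ is a multiple of $e^{2t}$. Thus $c-\omega^{-2}\ddot c=1$ and $a-\omega^{-2}\ddot a=1+\beta e^{2t}$ for some constant $\beta$. Integrating by parts, for every $y$ vanishing at $0$ and $T$,
\begin{equation}\label{riesz}
(c,y)=\bar y,\qquad(a,y)=\bar y+\beta\,\overline{e^{2t}y}.
\end{equation}
In particular $\|c\|^2=\bar c$ and $\|a\|^2=(c,a)=\bar a$, so $\|c-a\|^2=\bar c-\bar a$. The differential equation for $a$ shows that $a\ne0$. Also $0<c<1$ on $(0,T)$, so $\overline{e^{2t}c}>0$ and $c\neq a$. Hence $0<\bar a<\bar c<1$, which is \eqref{order}.

For any regular path $\rho$ with a tame current velocity, $w_*$ satisfies \eqref{cons}, by \eqref{AB} and $\overline{e^{2t}a}=0$. Let $w$ be another solution of \eqref{cons} for the same path, and put $y=w-w_*$. Then $\bar y=0$, and $\overline{e^{2t}y}$ is independent of $q$. By \eqref{riesz},
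\[
\av{(w_*,y)}=\frac{\beta}{A}\,\overline{e^{2t}y}\,\av{v-m}=0 .
\]
Also $(1+g)\av{\|w_*\|^2}=\av{(v-m)^2}/A+m^2/(A-B)$, the cross term vanishing for the same reason. Pythagoras' theorem now gives
\begin{equation}\label{pyth}
I[\rho,w]=I[\rho]+(1+g)\int_0^S\dd s\,\av{\|w-w_*\|^2}.
\end{equation}

It follows that \emph{a trial transition is stationary if and only if $w=w_*$ and $\delta I[\rho]=0$ for all variations of the path.} For necessity, first vary $w$ along $w+\lambda(w_*-w)$ at fixed $\rho$, and then vary $\rho$ while keeping $w=w_*$. For sufficiency, note that the last term in \eqref{pyth} is non-negative, so its first variation vanishes wherever the term does.

By \eqref{w}, the condition $w=w_*$ is \eqref{force}. For $w=w_*$ we have $w'=(\dot\theta+2\theta)v'/A$, and \eqref{rk} integrates to
\[
k=\frac{w_*^2}{2}-\frac{\theta\,v'}{A},\qquad
r=\Big(\rho\,\Big(tv-gw_*-(1+g)\int_0^tw_*\Big)\Big)' .
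\]
This is \eqref{dens}. Together with \eqref{pyth}, it proves (c).

\subsubsection{The slow variational problem}

Since $\frac12\av{h'^2}=\av{\frac12l'^2-W}$, we can write
\[
\frac A2\,I[\rho]=\int_0^S\dd s\,\Big(\frac12\av{v^2}+\frac{B\,m^2}{2(A-B)}+\alpha^2\av{\tfrac12l'^2-W}\Big).
\]
Let $v=\psi'$. A variation satisfies $\partial_s\delta\rho+(\delta(\rho v))'=0$, and $\delta\rho=0$ at $s=0,S$. We have
\[
\delta\big(\tfrac12\rho v^2\big)=v\,\delta(\rho v)-\tfrac12v^2\delta\rho,\qquad
\delta\big(\tfrac12\rho\,l'^2\big)=l'\,\delta\rho'-\tfrac12l'^2\delta\rho,\qquad
\delta m=\partial_s\int q\,\delta\rho\,\dd q .
\]
Integration by parts gives $\frac A2\delta I=-\iint\Phi\,\delta\rho\,\dd q\,\dd s$, where
\begin{equation}\label{Phi}
\Phi=\partial_s\psi+\tfrac12\psi'^2+\alpha^2\big(l''+\tfrac12l'^2+W\big)-\zeta q,
\qquad\zeta=-\frac{B\,\partial_sm}{A-B}.
\end{equation}
If $\Phi'=0$, then $\delta I=0$, because $\int\delta\rho\,\dd q=0$. Conversely, take $\xi\in C_c^\infty((0,S)\times\mathbb R)$. For small $\lambda$ the path $\rho-\lambda\xi'$ is regular and has the flux $\rho v+\lambda\partial_s\xi$. These variations show that $\delta I=0$ forces $\Phi'=0$. After adding a function of $s$ to $\psi$, the Euler--Lagrange equation is thus $\Phi=0$.

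It remains to rewrite this equation. Suppose that $\Phi=0$ holds with an arbitrary function $\zeta(s)$. We have $\av{\partial_sv+vv'}=\partial_sm$ and $\rho\,(l''+\frac12l'^2)'=(\rho\,l'')'$. So $\av{\Phi'}=0$ reads $\partial_sm=\zeta-\alpha^2\av{W'}$. The value of $\zeta$ in \eqref{Phi} is therefore equivalent to
\[
\zeta=\alpha^2\,\frac BA\,\av{W'} .
\]
Finally, substitute $\psi=-\sigma-\alpha l$. The continuity equation becomes the first line of \eqref{cell}, that is, $\partial_sl=\sigma''+l'\sigma'+\alpha(l''+l'^2)$. With this, all terms containing $l$ cancel in \eqref{Phi}:
\[
\Phi=-\partial_s\sigma+\tfrac12\sigma'^2-\alpha\sigma''+\alpha^2W-\zeta q .
\]
So $\Phi=0$ is the second line of \eqref{cell}. A solution of \eqref{cell} as in (b) has the tame current velocity $-(\sigma+\alpha l)'$, so $(\rho,w_*)$ is a trial transition. This proves (b).

\subsubsection{Extremals are stationary}

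Let $V$ satisfy \eqref{ext2}, and consider any variation through trial transitions. Modulo $O(\eps^3)$,
\[
\tot{C\,\delta f}=-\tot{\delta f\,(\partial_t+\eps^2\partial_s+L)V}
=\tot{V\,(\partial_t+\eps^2\partial_s-L^\dagger)\,\delta f}
=\tot{f\,\delta L\,V}.
\]
The last equality is the variation of \eqref{trial}. The middle one is an integration by parts. Its boundary terms at $t=0$ and $t=T$ cancel by the last condition in \eqref{ext2}, because $\delta f=\gamma\,\delta\rho$ at both times. Those at $s=0,S$ are $O(\eps^3)$, because $\delta f_0=\gamma\,\delta\rho$ vanishes there. By \eqref{X} and $X'=O(\eps^2)$,
\[
\delta\tot{fC}=\tot{f\,(\delta C+\delta L\,V)}+O(\eps^3)
=-\eps\int_0^S\dd s\int\overline{X'\,\delta U}\,\dd q+O(\eps^3)=O(\eps^3).
\]
Thus $\delta J=0$. This proves (a) and completes the proof of Theorem~\ref{th:ms}. \qed

\section{Conclusions and outlook}

Both reductions of \cite{SBM} are orthogonal projections. In the Gaussian case, the gradient of the potential is the gradient part of an affine field. Near the overdamped limit, the mean momentum is the element of least norm in the affine space \eqref{cons}.

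The second projection also explains why two constants appear. A rigid displacement has $w'=0$ and leaves the local momentum variance unchanged. A deformation changes that variance, and the change must be undone by the final time. Displacements therefore have the effective mobility $A-B$, and deformations the smaller mobility $A$.

Three questions lie outside these proofs: whether an extremal minimizes the exact cost among all potentials, for which end states the cell problem has a regular solution, and how far the truncated series is from an exact optimal transition.

\appendix
\section{Comparison with the notation of \cite{SBM}}

In Section~\ref{sec:G}, multiplying \eqref{lyap} by $Q^{-1}$ on both sides gives the form used in \cite[Sect.~4]{SBM},
\[
Q^{-1}K+KQ^{-1}=Q^{-1}M+M^\top Q^{-1}.
\]
The additional condition $\Tr(M-K)=0$ found there is the identity $\Tr(\Omega Q^{-1})=0$.

In Section~\ref{sec:ms}, our $t,s,T,m$ are the $\mathrm t_0,\mathrm t_2,\mathrm t_{\mathfrak f},\dot\mu^{(1)}$ of \cite[Sect.~6.1]{SBM}, and
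\[
\mathrm f^{(1:1)}=\rho w_*,\qquad\mathrm f^{(0:2)}=r,\qquad\mathrm f^{(2:2)}=\rho k,\qquad b=a-c .
\]
To check the last identity for $\omega\ne2$, note that both sides are combinations of $e^{2t}$ and $e^{\pm\omega t}$ that vanish at $0$ and $T$. In both, the coefficient of $e^{2t}$ is
\[
-\frac{\nu_\omega\,e^{-T}}{(\nu_\omega-\nu_2)\cosh T}
=-\frac{\omega\,e^{-T}}{\omega\cosh T-2\sinh T\coth(\omega T/2)} .
\]
The symbols $a,A,B,\alpha,\omega,\rho,\sigma$ have the same meaning in the two papers. Since $\sigma'-\alpha U_\star'=-(v+\alpha h')$, the KL cost \eqref{Jopt} takes the form given there,
\[
J=\int_0^S\dd s\,\Big(\frac{\av{(\sigma'-\alpha U_\star')^2}}{4A}+\frac{B\,m^2}{4A(A-B)}\Big)+\frac{A-\alpha}{2A}\big[\av h\big]_0^S .
\]
The EP cost is
\[
J=\int_0^S\dd s\,\Big(\frac{\av{\sigma'^2}}{1+g}+\frac{1+g-A}{(1+g)A}\big(\av{\sigma'^2}-m^2\big)+\frac{1+g-(A-B)}{(1+g)(A-B)}\,m^2\Big).
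\]
In the arXiv text of \cite[Sect.~6.1.4]{SBM} the last term carries an extra factor $1/4$, which we take to be a misprint.

\end{document}
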